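# A Short Proof of the Basin of Attraction Theorem for Separable Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable signal depends linearly on one block of unknowns and nonlinearly on another. Michelena, Ferreira Da Costa and Picheral bounded the variation of the least-squares Hessian of such a model by a quadratic polynomial in their *unmixing metric*, and deduced a radius of strong convexity. We prove this theorem from one identity and one estimate. We subtract the losses along two parallel lines, factor the result as a difference of squares, and only then differentiate. The argument covers the original theorem, with two constants corrected, and the authors' revised theorem, with an improved quadratic coefficient. An example shows that the correction is necessary and that the corrected radius is asymptotically attained.

## I. Introduction

Many estimation tasks amount to fitting data by a vector $A(x)y$, where $x$ shapes the columns of a dictionary and $y$ weights them. Least squares for these *separable* models is a classical subject [3]. The loss is not convex in general, so one asks how far from the solution its Hessian stays positive definite. Such neighborhoods have been quantified for spike estimation [4], [5] and for unmixing point spread functions [6], [7].

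For a general smooth dictionary, the answer is the main theorem of Michelena, Ferreira Da Costa and Picheral, which exists in two forms. The original [1, Theorem 1] is centered at the ground truth. The revision [2, Theorem 1] is centered at a local minimizer and uses finer, partly local constants. These two versions contain the only proofs we know. Both compute the first two derivatives of the residual and split the Hessian into a Gauss–Newton part and a residual part. They then establish three separate perturbation estimates, for the residual, its Jacobian and its second derivative, and reassemble them.

We subtract before differentiating. The difference of two losses is a single inner product, and separability bounds all derivatives of the difference of two residuals at once. Our contributions are the following.

- We give a short proof of the theorem, valid at any center. Its only tools are the Leibniz rule and the mean value inequality.
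- By re-estimating one term, we obtain the revised theorem in full, with the same linear coefficient and a quadratic coefficient that is never larger.
- We show that the theorem is false with the constants printed in [1]. Two of them must be replaced, and the replacements we use are those that appear in [2]. The corrected radius cannot be enlarged by any universal factor.

The theorem and the metric are due to [1], [2]. Those proofs also test the Hessian along a fixed direction, and [2] contains the case $t=0$ of identity (6) and the Taylor remainder bound used in Section II-C. Expanding a square loss in the increment of the model is standard; see, for instance, [8, Section 5.2]. Bounding a Leibniz sum term by term is the idea behind Cauchy's method of majorants. No result from these works is assumed.

Section II states and proves the theorem in both forms. Section III treats the example, and Section IV concludes.

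We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of matrices and multilinear maps. The $k$-th Fréchet derivative is $\mathrm D^k$.

## II. Local Geometry along Parallel Lines

### A. Problem Formulation

Let $\Omega\subset\mathbb R^p$ be convex. Let $x\mapsto A(x)\in\mathbb R^{N\times d}$ be defined near $\Omega$ and three times Fréchet differentiable at each point of $\Omega$, with

$$
\sigma_k:=\sup_{x\in\Omega}\|\mathrm D^kA(x)\|<\infty,\qquad k=0,1,2,3 .
$$

We assume $\sigma_1>0$, without which (1) below is not a metric. We need neither compactness of $\Omega$ nor a rank condition.

The data are $z=A(x^\star)y^\star+w$, with ground truth $\theta^\star=(x^\star,y^\star)\in\Omega\times\mathbb R^d$ and noise $w$. For $\theta=(x,y)$, the residual and the loss are

$$
r(\theta)=z-A(x)y,\qquad \mathcal L(\theta)=\tfrac12\|r(\theta)\|^2 ,
$$

and we put $J=\mathrm Dr$ and $H=\nabla^2\mathcal L$.

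Fix any center $\bar\theta=(\bar x,\bar y)\in\Omega\times\mathbb R^d$, and abbreviate

$$
Y=\|\bar y\|,\qquad a=\|x-\bar x\|,\qquad b=\|y-\bar y\| .
$$

The distance from $\theta$ to the center in the unmixing metric is

$$
\rho=\rho(\theta,\bar\theta):=(\sigma_2Y+\sigma_1)\,a+\sigma_1b. \tag{1}
$$

**Definition 1** (Strong basin of attraction). A neighborhood of $\bar\theta$ in $\Omega\times\mathbb R^d$ is a *strong basin of attraction* if $\alpha I\preceq H(\theta)\preceq\beta I$ throughout it, for some $0<\alpha\le\beta<\infty$.

### B. Radius of the Strong Basin of Attraction

For $k=0,1,2$, set

$$
\mu_k:=\sup_{\|u\|=1}\|\mathrm D^kr(\bar\theta)[u,\dots,u]\|,\qquad
\kappa_k:=\max\left\{\frac{\sigma_{k+1}Y+k\sigma_k}{\sigma_2Y+\sigma_1},\ \frac{\sigma_k}{\sigma_1}\right\}. \tag{2}
$$

Thus $\mu_0=\|r(\bar\theta)\|$, $\mu_1=\|J(\bar\theta)\|$ and $\kappa_1=1$.

**Theorem 1** (Basin of attraction). *Every $\theta\in\Omega\times\mathbb R^d$ satisfies*

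$$
\|H(\theta)-H(\bar\theta)\|\le c_1\rho+c_2\rho^2, \tag{3}
$$

*where*

$$
c_1=\mu_2\kappa_0+2\mu_1+\mu_0\kappa_2,\qquad c_2=1+\kappa_0\kappa_2. \tag{4}
$$

*Hence, for $0\le\alpha<\lambda:=\lambda_{\min}(H(\bar\theta))$, we have $H(\theta)\succeq\alpha I$ on the ball*

$$
\rho\le r_\alpha:=\frac{\sqrt{c_1^2+4c_2(\lambda-\alpha)}-c_1}{2c_2}. \tag{5}
$$

*If $\alpha>0$, this ball is a strong basin of attraction.*

*Proof.* Fix a unit vector $u=(u_x,u_y)$. For $t$ near $0$, let

$$
f(t)=r(\bar\theta+tu),\qquad e(t)=r(\theta+tu)-f(t).
$$

All derivatives in $t$ are taken at $t=0$. By separability,

$$
-e(t)=\bigl[A(x+tu_x)-A(\bar x+tu_x)\bigr](\bar y+tu_y)+A(x+tu_x)(y-\bar y). \tag{6}
$$

The $k$-th derivative of $A(x+tu_x)$ has norm at most $\sigma_k$. That of the bracket has norm at most $\sigma_{k+1}a$, by the mean value inequality for $\mathrm D^kA$ on the segment $[\bar x,x]\subset\Omega$. Since $\bar y+tu_y$ is affine in $t$, the Leibniz rule gives

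$$
\|e^{(k)}\|\le(\sigma_{k+1}Y+k\sigma_k)\,a+\sigma_kb\le\kappa_k\rho,\qquad k=0,1,2. \tag{7}
$$

Now differentiate twice the difference of squares

$$
\mathcal L(\theta+tu)-\mathcal L(\bar\theta+tu)=\bigl\langle f(t)+\tfrac12e(t),\,e(t)\bigr\rangle .
$$

By (7) and $\|f^{(k)}\|\le\mu_k$,

$$
\begin{aligned}
\bigl|\langle(H(\theta)-H(\bar\theta))u,u\rangle\bigr|
&=\Bigl|\sum_{k=0}^2\binom2k\bigl\langle f^{(2-k)}+\tfrac12e^{(2-k)},\,e^{(k)}\bigr\rangle\Bigr|\\
&\le\sum_{k=0}^2\binom2k\bigl(\mu_{2-k}+\tfrac12\kappa_{2-k}\rho\bigr)\kappa_k\rho
=c_1\rho+c_2\rho^2 .
\end{aligned} \tag{8}
$$

Hessians are symmetric, so the supremum over $u$ gives (3).

Finally, $r_\alpha$ is the positive root of $c_1s+c_2s^2=\lambda-\alpha$. For $\rho\le r_\alpha$, inequality (3) therefore places $\langle H(\theta)u,u\rangle$ between $\alpha$ and $\|H(\bar\theta)\|+\lambda-\alpha$. ∎

The last paragraph uses only (3). Any other pair $c_1\ge0$, $c_2>0$ satisfying (3), in particular any larger pair, thus yields a valid radius (5).

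**Corollary 1** (Global constants at the ground truth). *Let $\bar\theta=\theta^\star$. For any $c_{r,1}\ge\kappa_0$ and $c_{r,2}\ge\kappa_2$, Theorem 1 holds with*

$$
c_1=2\sigma_1Y+2\sigma_0+(\sigma_2Y+2\sigma_1)\,c_{r,1}+\|w\|\,c_{r,2},\qquad c_2=1+c_{r,1}c_{r,2}. \tag{9}
$$

*Proof.* Here $\mu_0=\|w\|$. At any center, the Leibniz rule applied to $f(t)=z-A(\bar x+tu_x)(\bar y+tu_y)$ gives

$$
\mu_k\le\|\mathrm D^kA(\bar x)\|\,Y+k\|\mathrm D^{k-1}A(\bar x)\|\le\sigma_kY+k\sigma_{k-1},\qquad k=1,2. \tag{10}
$$

Substitute into (4). ∎

This is [1, Theorem 1], except that the values printed there are

$$
c_{r,1}=\max\left\{\frac{\sigma_0}{\sigma_2Y+\sigma_1},\frac1Y\right\},\qquad
c_{r,2}=\max\left\{\frac{\sigma_3Y+2\sigma_2}{\sigma_2Y+\sigma_1},\frac{2\sigma_2}{Y}\right\}. \tag{11}
$$

The proof in [1] relies on the norm comparisons

$$
\sigma_1Ya+\sigma_0b\le c_{r,1}\rho,\qquad(\sigma_3Y+\sigma_2)a+2\sigma_2b\le c_{r,2}\rho .
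$$

Whenever the values (11) satisfy these for all $a,b\ge0$, taking $a=0$ or $b=0$ shows that they dominate $\kappa_0$ and $\kappa_2$. (The first entry of $\kappa_2$ already appears in (11).) Corollary 1 then gives the printed statement verbatim. In general the comparisons fail, and so does the printed statement, as Section III shows.

### C. Constants Localized at the Center

The revised theorem [2] uses the local quantity

$$
\gamma:=\sup_{\|u\|=\|v\|=1}\bigl\langle\mathrm D^2r(\bar\theta)[u,u],\,J(\bar\theta)v\bigr\rangle .
$$

It affects only one term of (8). Put $M:=\sigma_2Y+2\sigma_1$, so that $\mu_2\le M$ by (10).

**Theorem 2** (Localized constants). *Theorem 1 also holds with*

$$
c_1=\frac{\gamma}{\sigma_1}+2\mu_1+\mu_0\kappa_2,\qquad
c_2=1+\kappa_0\kappa_2+\frac{\mu_2}{2M}\le\frac32+\kappa_0\kappa_2. \tag{12}
$$

*Proof.* We re-estimate the term $\langle f''(0),e(0)\rangle$, which contributed $\mu_2\kappa_0\rho$ to (8). By (6), $e(0)=J(\bar\theta)(\theta-\bar\theta)-q$, where

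$$
q=\bigl(A(x)-A(\bar x)-\mathrm DA(\bar x)[x-\bar x]\bigr)\bar y+\bigl(A(x)-A(\bar x)\bigr)(y-\bar y).
$$

Taylor's inequality, followed by completing the square, gives

$$
\|q\|\le\tfrac12\sigma_2Ya^2+\sigma_1ab=a\rho-\tfrac12Ma^2\le\frac{\rho^2}{2M}.
$$

Since $\sigma_1\|\theta-\bar\theta\|\le\rho$, the term has absolute value at most $\gamma\rho/\sigma_1+\mu_2\rho^2/(2M)$. ∎

When $\bar\theta$ is a local minimizer, Theorem 2 contains [2, Theorem 1]. Indeed, that statement has the same $c_1$, and its quadratic coefficient is, in our notation,

$$
1+\kappa_0\kappa_2+\bigl(\|\mathrm D^2A(\bar x)\|\,Y+2\|\mathrm DA(\bar x)\|\bigr)\,\frac{3\sigma_2Y+\sigma_1}{4(\sigma_2Y+\sigma_1)^2}.
$$

The first factor of the last term is at least $\mu_2$, by (10). The second is at least $1/(2M)$, because

$$
M(3\sigma_2Y+\sigma_1)-2(\sigma_2Y+\sigma_1)^2=\sigma_2Y(\sigma_2Y+3\sigma_1)\ge0 .
$$

### Discussion

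Once expanded, the sum in (8) contains the same products as the earlier proofs, which is why the constants agree. The saving is that the products are no longer derived and estimated one by one. The proof of Theorem 1 needs no formula for the Hessian or for $\mathrm D^2r$, and no separate treatment of $J^\top J$. The three perturbation estimates of [1], [2] become the single line (7), and the unmixing metric is the middle expression of that line at $k=1$.

The proof also explains the shape of the bound. It is quadratic in $\rho$ because the loss is quadratic in the residual, whatever the order of differentiation. Suppose $A$ has bounded derivatives up to order $n+1$ on $\Omega$, with $n\ge2$, and extend (2) to $k\le n$. Differentiating $n$ times instead of twice gives, for every unit $u$,

$$
\bigl|\bigl(\mathrm D^n\mathcal L(\theta)-\mathrm D^n\mathcal L(\bar\theta)\bigr)[u,\dots,u]\bigr|
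\le\sum_{k=0}^n\binom nk\bigl(\mu_{n-k}+\tfrac12\kappa_{n-k}\rho\bigr)\kappa_k\rho .
$$

## III. Application to a Dictionary with One Atom

This section is not needed for the proofs above. It shows that (11) had to be changed. For $0<\varepsilon<1$, take

$$
\Omega=[-\varepsilon,\varepsilon],\qquad
A(x)=\begin{pmatrix}1+x^2/2\\ \varepsilon x\end{pmatrix},\qquad
\bar\theta=\theta^\star=(0,1),\qquad w=0 .
$$

The set $\Omega$ is compact and convex, and $A$ is smooth with full column rank, so all hypotheses of [1] hold. Let $R$ be the largest radius such that $H(\theta)\succeq0$ whenever $\rho\le R$.

**Proposition 1** (Necessity and sharpness of the correction). *As $\varepsilon\to0$:*

1. *The radius $r_0$ given by (5) and (9) with $c_{r,1}=\kappa_0$ and $c_{r,2}=\kappa_2$ satisfies $r_0\sim R\sim\sqrt2\,\varepsilon^3$.*
2. *With the values (11), the same formula gives $r_0\sim\varepsilon^2/3$. For small $\varepsilon$, both the radius claim and (3) are therefore false with these values.*

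*Proof.* We have $Y=1$, $\sigma_0\to1$, $\sigma_1=\sqrt2\,\varepsilon$, $\sigma_2=1$ and $\sigma_3=0$. The loss is

$$
\mathcal L(x,y)=\tfrac12\bigl((1+x^2/2)y-1\bigr)^2+\tfrac12\varepsilon^2x^2y^2,
$$

so that

$$
H(0,y)=\operatorname{diag}\bigl(y((1+\varepsilon^2)y-1),\ 1\bigr).
$$

Thus $\lambda=\varepsilon^2$, and $H(0,y)$ has a negative eigenvalue for $0<y<1/(1+\varepsilon^2)$. At such a point $\rho=\sigma_1(1-y)$. Hence $R\le\sqrt2\,\varepsilon^3/(1+\varepsilon^2)$.

By (5), $r_0\sim\lambda/c_1$ whenever $c_2\lambda/c_1^2\to0$.

In the first case $\kappa_0\sim\kappa_2\sim1/\sigma_1$. So $c_1\sim1/\sigma_1$, $c_2\sim1/\sigma_1^2$ and $r_0\sim\sqrt2\,\varepsilon^3$. Corollary 1 gives $r_0\le R$, which proves the first claim.

In the second case $c_{r,1}\to1$ and $c_{r,2}=2$. So $c_1\to3$, $c_2\to3$ and $r_0\sim\varepsilon^2/3$, which exceeds $R$ for small $\varepsilon$. Since (3) would imply $r_0\le R$, it fails as well. ∎

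For instance, at $\varepsilon=0.01$ and $\theta=(0,2)$, the left side of (3) exceeds $2$. The right side computed from (9) and (11) is below $0.05$.

## IV. Conclusion, Perspectives

The basin of attraction theorem for separable least squares, in its corrected and revised forms, follows by applying the Leibniz rule to a difference of squares. The same computation bounds derivatives of the loss of every order. By Proposition 1, the radius admits no improvement by a universal factor. Improvements for particular dictionaries remain possible: the model enters the proof of Theorem 1 only through (7), so any sharper version of that estimate can be inserted directly into (8).
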